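\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dee}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}

\title[A dilation approach to $W^{1,\infty}$ steepest descent]{A dilation approach to $W^{1,\infty}$ steepest descent with star-shaped domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article gives an elementary proof of the theorem of Deckelnick, Herbert and Hinze that a tracking functional for the Poisson equation on star-shaped domains admits a direction of steepest descent in the $W^{1,\infty}$ topology. Earlier proofs rest on an integral formula for the shape derivative and on weak-$*$ compactness. We use neither. Inserting a dilated solution into Dirichlet's principle shows that the functional is locally Lipschitz with respect to the uniform norm of the radial function, after which the theorem of Arzel\`a--Ascoli provides the direction. The same estimate proves their theorem on the existence of an optimal shape. Both results are obtained under the original assumptions on the data.
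\end{abstract}

\maketitle

\section{Introduction}
We are concerned with descent methods for shape optimisation problems of the form
\[
\min \mathcal J(\Omega), \quad \Omega \in \mathcal S .
\]
In order to keep the iterates Lipschitz, Deckelnick, Herbert and Hinze \cite{DHH22} proposed to move the current shape in a direction which minimises the shape derivative among perturbations with Lipschitz constant at most one. Since $W^{1,\infty}$ is not reflexive, a bounded linear functional on this space need not attain its minimum on the unit ball. The existence of such a direction therefore requires more than the differentiability of $\mathcal J$.

The model problem of \cite{DHH22} is given by
\begin{equation}\label{model}
\mathcal J(\Omega) := \frac12 \int_\Omega |u_\Omega - z|^2 \,\dee x,
\end{equation}
where $F$ and $z$ are prescribed and the state $u_\Omega \in H^1_0(\Omega)$ satisfies
\begin{equation}\label{state}
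\int_\Omega \nabla u_\Omega \cdot \nabla \eta \,\dee x = \int_\Omega F \eta \,\dee x \qquad \forall \eta \in H^1_0(\Omega).
\end{equation}
The domains $\Omega \subset \R^n$, $n \ge 2$, are star-shaped, so that $\mathcal J$ becomes a function $J(f)$ of the radial function $f \colon \Sph \to (0,\infty)$. The central result, \cite[Theorem 2.5]{DHH22}, is that a direction of steepest descent exists. It is accompanied by \cite[Theorem 2.3]{DHH22}, the existence of an optimal shape.

The proof of the former starts from shape differentiability, introduces the adjoint state and adapts the volume form of the shape derivative from \cite{ADJ21}. A lengthy transformation to the sphere then gives
\begin{equation}\label{old}
\langle J'(f), v\rangle = \int_{\Sph} \bigl( \tilde h_f v + \tilde H_f \cdot \nabla_T v \bigr) \,\dee o
\end{equation}
with integrable coefficients, and one concludes by weak-$*$ compactness. The proof of the latter is separate. It passes through the Hausdorff complementary metric, the cone condition and a continuity theorem for the Dirichlet problem from \cite{DZ11}.

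Our aim is to replace both arguments by a single inequality. In Section~\ref{sec:dilation} we estimate $|J(f)-J(g)|$ in terms of the \emph{uniform} distance between $f$ and $g$, which gives the optimal shape. For $z \in H^1$ the estimate is a Lipschitz bound. It is inherited by the difference quotients, and in Section~\ref{sec:descent} this gives the direction of steepest descent. Besides scaling, the tools are Dirichlet's principle, the formula for the norm of a self-adjoint operator and the theorem of Arzel\`a--Ascoli. No adjoint state, reference domain or weak convergence enters these proofs, and the derivative is never calculated. Sections~\ref{sec:diff} and~\ref{sec:OT} are complements on which the two theorems do not depend.

Let us place this in the literature. The weak-$*$ argument is due to Paganini, Wechsung and Farrell \cite[Proposition 3.1]{PWF18}. It is used again in \cite[Proposition 2.14]{Her23} and \cite[Theorem 1]{DHH23}, where a formula of the type \eqref{old}, or the weak-$*$ lower semicontinuity which it implies, is a hypothesis. For convergence of the resulting descent method we refer to \cite{DHH26}. Comparing star-shaped domains by dilation is a classical device, see \cite{CR95} for eigenvalue problems, and quantitative perturbation estimates on general Lipschitz domains are given by Savar\'e and Schimperna \cite{SS02}. Closest to our technique is the work of Chen, Long and Zhang on eigenvalue multiplicities. In \cite[Lemma 5.6]{CLZ26} they compare the inverses of $-\Delta+1$ on two star-shaped domains by means of a dilated trial function and self-adjointness. Lemma~\ref{lem:state} below, which we prove in full, is the same argument for $-\Delta$, and we claim no novelty for it. Finally, Lamboley and Pierre \cite{LP07} showed that positive shape derivatives on Lipschitz domains are continuous in the uniform norm. What we add is the estimate for \eqref{model}, whose derivative has no sign, and the observation that it yields both existence theorems without shape calculus.

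\section{Analysis of the model problem}
We first fix the notation. We write $d$ for the intrinsic metric on $\Sph$, $\dee o$ for the surface element and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Sph)$. As usual, $W^{1,\infty}(\Sph)$ is identified with the space of Lipschitz functions. The norm $\|\nabla_T v\|_\infty$ of the tangential gradient is then the smallest Lipschitz constant of $v$ with respect to $d$.\footnote{One inequality follows by differentiating along great circles. For the other, let $\sigma$ be a shortest arc between two points. By the theorems of Rademacher and Fubini, for almost every rotation $O$ the function $v$ is differentiable with $|\nabla_T v| \le \|\nabla_T v\|_\infty$ at almost every point of $O\sigma$. Integrate along $O\sigma$ and let $O$ tend to the identity.} In particular, a bound on $\|\nabla_T v\|_\infty$ is preserved under uniform convergence.

Let $D = B_R(0)$ be a hold-all domain and $F, z \in L^2(D)$. Functions on subsets of $\R^n$ are extended by zero, and $\|\cdot\|$ and $(\cdot,\cdot)$ denote the norm and scalar product of $L^2(\R^n)$. For $f \in C(\Sph)$ with $0 < f \le R$ we define the open set
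\[
\Omega_f := \{ r\omega \,|\, \omega \in \Sph,\ 0 \le r < f(\omega) \} \subset D
\]
and abbreviate $u_f := u_{\Omega_f}$, $J(f) := \mathcal J(\Omega_f)$. Two such functions $f,g$ satisfy $e^{-\delta} f \le g$ and hence
\begin{equation}\label{inclusion}
e^{-\delta}\,\Omega_f \subset \Omega_g, \qquad \text{where } \delta := \|\log f - \log g\|_\infty .
\end{equation}
This is the only geometric fact that we shall need. Note that $\delta \le m^{-1}\|f-g\|_\infty$ if $f,g \ge m > 0$.

\subsection{Dilations and existence of a minimum}\label{sec:dilation}
For $s \ge 0$ let $(T_s\eta)(x) := \eta(e^s x)$. By a change of variables, $\|T_s\eta\| = e^{-ns/2}\|\eta\| \le e^{-s}\|\eta\|$.

\begin{lemma}\label{lem:dilation}
For $\eta \in H^1_0(D)$ and $s \ge 0$ we have
\[
\|\nabla T_s\eta\| \le \|\nabla\eta\|, \qquad
\|\eta - T_s\eta\| \le R s \|\nabla\eta\|, \qquad
\|\eta\| \le R\|\nabla\eta\| .
\]
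For $\eta \in L^2(D)$ we have $\|\eta - T_s\eta\| \to 0$ as $s \to 0$.
\end{lemma}
\begin{proof}
The first inequality follows from $\nabla T_s\eta = e^s T_s\nabla\eta$. If $\eta \in C_c^\infty(D)$, then $\partial_s T_s\eta = T_s(x\cdot\nabla\eta)$ has norm at most $Re^{-s}\|\nabla\eta\|$. Integration over $(0,s)$ and over $(0,\infty)$ gives the other two inequalities. The general statements follow by density, since the $T_s$ are contractions of $L^2(\R^n)$.
\end{proof}

\begin{lemma}\label{lem:state}
Let $f,g \in C(\Sph)$ with $0<f,g\le R$ and let $\delta$ be as in \eqref{inclusion}. Then
\[
\|u_f\| \le R^2\|F\| \qquad\text{and}\qquad \|u_f - u_g\| \le 2R^2\delta\,\|F\| .
\]
\end{lemma}
\begin{proof}
Since $\|\nabla u_f\|^2 = (F,u_f) \le R\|F\|\,\|\nabla u_f\|$, we have $\|\nabla u_f\| \le R\|F\|$ and $\|u_f\| \le R^2\|F\|$. Thus the solution operator $G_f \colon F \mapsto u_f$ is bounded on $L^2(D)$. It is self-adjoint, because $(F_1, G_fF_2) = (\nabla G_fF_1, \nabla G_fF_2)$ by \eqref{state}.

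Expanding $\|\nabla(u_g-\eta)\|^2 \ge 0$ gives Dirichlet's principle,
\[
(F,u_g) \ge 2(F,\eta) - \|\nabla\eta\|^2 \qquad \forall \eta \in H^1_0(\Omega_g).
\]
By \eqref{inclusion} we may take $\eta = T_\delta u_f \in H^1_0(e^{-\delta}\Omega_f)$. Lemma~\ref{lem:dilation} then yields
\[
(F,u_g) \ge 2(F,u_f) - 2R\delta\|F\|\,\|\nabla u_f\| - \|\nabla u_f\|^2 \ge (F,u_f) - 2R^2\delta\|F\|^2 .
\]
As $\delta$ is symmetric in $f$ and $g$, we obtain
\[
|(F,(G_f-G_g)F)| \le 2R^2\delta\|F\|^2 \qquad \forall F \in L^2(D).
\]
The norm of a bounded self-adjoint operator $A$ is $\sup_{\|F\|=1}|(F,AF)|$. Hence $G_f-G_g$ has norm at most $2R^2\delta$.
\end{proof}

\begin{proposition}\label{prop:key}
Let $f,g,\delta$ be as in Lemma~\ref{lem:state} and let $K := R^2\|F\| + \|z\|$. Then
\begin{equation}\label{key}
|J(f) - J(g)| \le K\bigl( 2R^2\delta\,\|F\| + \|z - T_\delta z\| \bigr).
\end{equation}
\end{proposition}
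\begin{proof}
Since $u_f$ vanishes outside $\Omega_f$, we may write
\[
J(f) = \tfrac12 a_f^2 - \tfrac12 b_f^2, \qquad \text{where } a_f := \|u_f - z\|, \quad b_f := \|z\|_{L^2(\R^n\setminus\Omega_f)} .
\]
Both numbers lie in $[0,K]$, so that $|J(f)-J(g)| \le K(|a_f-a_g| + |b_f-b_g|)$. Lemma~\ref{lem:state} gives $|a_f-a_g| \le 2R^2\delta\|F\|$, while \eqref{inclusion} gives
\[
b_g \le \|T_\delta z\|_{L^2(\R^n\setminus e^{-\delta}\Omega_f)} + \|z - T_\delta z\| = e^{-n\delta/2}\, b_f + \|z - T_\delta z\| .
\]
By symmetry, $|b_f-b_g| \le \|z-T_\delta z\|$.
\end{proof}

Given $\rho, L > 0$ and $\gamma > \rho^n|\Sph|$, the admissible class of \cite{DHH22} is
\[
\mathcal F := \Bigl\{ f \in W^{1,\infty}(\Sph) \,\Big|\, f \ge \rho,\ \|\nabla_T f\|_\infty \le L,\ \int_{\Sph} f^n \,\dee o = \gamma \Bigr\}.
\]
It contains the constant $r_0 := (\gamma/|\Sph|)^{1/n}$. Every $f \in \mathcal F$ takes the value $r_0$ somewhere, and therefore $f \le r_0 + \pi L$.

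\begin{theorem}\label{thm:min}
Let $R = r_0 + \pi L$ and $F,z \in L^2(D)$. Then $J$ attains its minimum on $\mathcal F$.
\end{theorem}
\begin{proof}
The non-empty set $\mathcal F$ is bounded, equicontinuous and closed in $C(\Sph)$, hence compact by the theorem of Arzel\`a--Ascoli. For $f,g \in \mathcal F$ we have $\delta \le \rho^{-1}\|f-g\|_\infty$, so that $J$ is continuous on $\mathcal F$ by \eqref{key} and Lemma~\ref{lem:dilation}.
\end{proof}

\subsection{Steepest descent in the $W^{1,\infty}$ topology}\label{sec:descent}
From now on we assume, as in \cite[Section 2.2]{DHH22}, that
\begin{equation}\label{assumptions}
f \in W^{1,\infty}(\Sph), \quad \min f > 0, \quad F \in L^2_{\rm loc}(\R^n), \quad z \in H^1_{\rm loc}(\R^n).
\end{equation}
The admissible directions are
\[
V_\infty(f) := \Bigl\{ v \in W^{1,\infty}(\Sph) \,\Big|\, \int_{\Sph} f^{n-1} v \,\dee o = 0,\ \|\nabla_T v\|_\infty \le 1 \Bigr\}.
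\]
For $v \in W^{1,\infty}(\Sph)$ we set
\begin{equation}\label{derivative}
\langle J'(f), v\rangle := \liminf_{t\to0} Q_t(v), \qquad \text{where } Q_t(v) := \frac{J(f+tv)-J(f)}{t}.
\end{equation}
This agrees with the Gateaux derivative whenever the latter exists, so that the next theorem contains \cite[Theorem 2.5]{DHH22}. Working with the lower limit means that we need not establish differentiability first.

\begin{theorem}\label{thm:descent}
Assume \eqref{assumptions}. Then $v \mapsto \langle J'(f),v\rangle$ is finite and Lipschitz continuous with respect to $\|\cdot\|_\infty$, and there is $g \in V_\infty(f)$ with
\[
\langle J'(f), g\rangle = \min_{v \in V_\infty(f)} \langle J'(f), v\rangle .
\]
\end{theorem}
\begin{proof}
Let $m := \frac12\min f$ and $R := 2\max f$. Every $h \in C(\Sph)$ with $\|h-f\|_\infty \le m$ satisfies $m \le h \le \frac34R$. For such $h$ the value $J(h)$ does not change if we multiply $F$ and $z$ by a function in $C_c^\infty(D)$ which equals $1$ on $B_{3R/4}(0)$. We may therefore assume that $F \in L^2(D)$ and $z \in H^1_0(D)$.

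Now $\|z - T_\delta z\| \le R\delta\|\nabla z\|$ by Lemma~\ref{lem:dilation}. Given $v,w \in W^{1,\infty}(\Sph)$, we apply \eqref{key} to $f+tv$ and $f+tw$ and find for all sufficiently small $t \ne 0$ that
\begin{equation}\label{lipschitz}
|Q_t(v) - Q_t(w)| \le C\|v-w\|_\infty, \qquad C := \frac{K}{m}\bigl( 2R^2\|F\| + R\|\nabla z\| \bigr).
\end{equation}
Since $Q_t(0)=0$, the lower limits in \eqref{derivative} are finite, and they satisfy the same inequality.

Each $v \in V_\infty(f)$ has a zero because of the integral condition, so that $\|v\|_\infty \le \pi$. Thus $V_\infty(f)$ is bounded, equicontinuous and closed in $C(\Sph)$, and it contains $0$. By the theorem of Arzel\`a--Ascoli it is compact, and the continuous function $\langle J'(f),\cdot\rangle$ attains its minimum on it.
\end{proof}

\subsection{Existence of the shape derivative}\label{sec:diff}
Both theorems are now proved. For completeness we also verify the known fact, quoted in \cite{DHH22} from \cite{ADJ21}, that the Gateaux derivative does exist. For smooth data this is the classical method of mappings, see \cite[Chapter 5]{HP18}. The estimate \eqref{lipschitz} carries it over to general data.

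\begin{proposition}\label{prop:diff}
Assume \eqref{assumptions}. Then $\lim_{t\to0}Q_t(v)$ exists for every $v \in W^{1,\infty}(\Sph)$ and is linear in $v$.
\end{proposition}
\begin{proof}
As above we may take $(F,z) \in X := L^2(D)\times H^1_0(D)$. For fixed $v$, the quotient $Q_t(v)$ is a quadratic form in $(F,z)$. By \eqref{lipschitz} with $w=0$, these forms are bounded on $X$ uniformly for small $t \neq 0$. By polarisation they are equicontinuous on bounded subsets of $X$. Convergence as $t\to0$, and linearity of the limit in $v$, therefore pass from a dense subspace to all of $X$. We may thus assume that $F,z \in C_c^\infty(D)$.

Let $B := B_1(0)$. For $h \in W^{1,\infty}(\Sph)$ put $\Phi_h(x) := h(x/|x|)\,x$ and $\Phi_h(0):=0$. The map $h \mapsto \Phi_h$ is bounded and linear into $W^{1,\infty}(B;\R^n)$. If $0<h<R$, then $\Phi_h \colon B \to \Omega_h$ is bi-Lipschitz, with inverse $\Phi_{1/h}$ and Jacobian $j_h(x) = h(x/|x|)^n$. After a change of variables, \eqref{state} and \eqref{model} read
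\[
u_h\circ\Phi_h = A_h^{-1}\bigl(j_h\,F\circ\Phi_h\bigr), \qquad
J(h) = \frac12\int_B j_h\,(u_h\circ\Phi_h - z\circ\Phi_h)^2 \,\dee x .
\]
Here $A_h\eta := -\operatorname{div}\bigl(j_h\,D\Phi_h^{-1}D\Phi_h^{-\top}\nabla\eta\bigr)$ is an isomorphism from $H^1_0(B)$ onto $H^{-1}(B)$ by the Lax--Milgram theorem. By Taylor's formula, $F\circ\Phi_h$ and $z\circ\Phi_h$ are Fr\'echet differentiable functions of $h$ with values in $L^\infty(B)$. All the other operations involved are bounded multilinear maps or inversions, either of matrix fields in $L^\infty(B)$ or of isomorphisms, and these are differentiable. By the chain rule, $J$ is Fr\'echet differentiable at $f$ in $W^{1,\infty}(\Sph)$.
\end{proof}

\subsection{A consequence for optimal transport}\label{sec:OT}
In \cite[Section 2.3]{DHH22}, see also \cite{Her23}, the steepest descent problem is identified with the dual of a transport problem. This is done in \cite{DHH22} under the extra assumption that $\tilde h_f \in L^\infty$ and $\tilde H_f \in W^{1,\infty}$ in \eqref{old}. The same reasoning now applies under \eqref{assumptions} alone.

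By Theorem~\ref{thm:descent} and Proposition~\ref{prop:diff}, $J'(f)$ extends to a bounded linear functional on $C(\Sph)$, that is, to a finite signed measure $\mu$. Choose $c \in \R$ such that $\nu := \mu - cf^{n-1}\dee o$ satisfies $\nu(\Sph)=0$. Then $\langle J'(f),v\rangle = \int v\,\dee\nu$ on $V_\infty(f)$, and every $1$-Lipschitz function differs from an element of $V_\infty(f)$ by a constant. It follows that
\[
-\min_{v\in V_\infty(f)}\langle J'(f),v\rangle
= \max_{\|\nabla_T v\|_\infty\le1}\int_{\Sph} v\,\dee\nu
= \min_{\psi}\int_{\Sph\times\Sph} d(x,y)\,\dee\psi(x,y),
\]
where $\psi$ ranges over the non-negative measures with marginals $\nu^+$ and $\nu^-$. The last equality is the Kantorovich--Rubinstein duality, which holds for any two finite non-negative Borel measures of equal mass on a compact metric space \cite[Section 3.1]{San15}.

\section{Conclusion}
We have derived both existence theorems of \cite{DHH22} from the estimate \eqref{key}, in which no derivative of the radial function appears. Each theorem becomes the statement that a continuous function attains its minimum on a compact subset of $C(\Sph)$. The argument relies on star-shapedness and on the symmetry of the state equation. We make no claim for general domains, where the approach of \cite{PWF18} remains available.

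\end{document}
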